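# Comparing Noise Models on Constraint Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Must-link and cannot-link constraints can be bought in many grades, from plentiful and error-prone to scarce and accurate. We determine when a noisy source of constraints can replace another source on every constraint graph, for any fixed number $k\ge3$ of classes and uniformly random labels. This happens exactly when the first source is *less noisy* than the second in the sense of Körner and Marton. Otherwise there are graphs of bounded degree on which the second source recovers almost the whole partition, while with the first no algorithm beats random guessing. For constraints that are inverted at random we obtain an explicit exchange rate between accuracy and quantity. We then show that polynomially small noise can be fatal. On some graphs with $n$ nodes, a random $n^{-c}$ fraction of the correct constraints recovers almost all labels, yet the full set of constraints with error rate $n^{-c}$ is useless to every algorithm.

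## 1 Introduction

In constrained clustering an algorithm is told, for some pairs of points, that they belong together (*must-link*, ML) or apart (*cannot-link*, CL) [2]. The pairs form a graph on the data [3]. Some of the answers will be wrong, and a practitioner must decide how much accuracy to pay for.

Freund, Pelleg and Richter [1] set out to quantify the harm that noise does to any constrained clustering algorithm. They showed that an error rate of order $\ln n/n$ connects the ML graph, so that its transitive closure carries no information, and they recommended using few constraints unless the constraints are very accurate. Their argument concerns algorithms that trust the closure, as does recent work on error propagation [4]. It leaves open whether small noise can destroy the information itself. On the complete graph it cannot: a fixed number of balanced classes can be recovered at any constant error rate below $1/2$ [5].

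On general graphs the main tool is to compare wrong answers with missing ones. The information-percolation bounds of Abbe and Boix-Adserà [6] and of Polyanskiy and Wu [7] say that noise is at least as harmful as deleting a certain fraction of the edges. Several results suggest that small noise is also not much worse than deletion. For two classes this is so on trees [8] and on grids [9]. Likewise, a binary linear code that withstands a constant rate of erasures withstands a constant rate of errors [10, 11].

We show that with three or more classes no such principle holds, and we find the rule that holds in its place. It is known that a less noisy channel, in the sense of Körner and Marton [12], is at least as informative on every graph [7]. Our main theorem is the converse, in an all-or-nothing form, for every source that has no infallible answers. The labels in our examples are independent and uniform, so the effect comes from the graph alone. Our second theorem shows that the examples need only have size polynomial in the inverse of the error rate. Thus the warning of [1] about polynomially small noise is valid, on suitable graphs, with no assumption on the algorithm.

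**Paper organization.** Section 2 defines the model and develops tools for composing constraint graphs. Section 3 proves the comparison theorem and derives the exchange rate. Section 4 treats polynomially small noise. Section 5 lists what remains open.

## 2 Sources of constraints

Fix $k\ge3$. The nodes of a finite simple graph $G$ receive independent uniform labels from $k$ classes. The *status* of a pair is $1$ (ML) if its labels agree and $0$ (CL) otherwise.

A *source* $W$ is a pair of distributions $W_0,W_1$ on a finite set of reports. Each edge of status $x$ independently yields a report drawn from $W_x$. The source is *fallible* if $W_0$ and $W_1$ have the same support, so that no single report is conclusive.

The basic example is $N(p,\epsilon)$, where $0<p\le1$ and $0\le\epsilon<1/2$. It leaves an edge blank with probability $1-p$, and otherwise reports its status, inverted with probability $\epsilon$. It is fallible when $\epsilon>0$. The noisy edges model of [1] is $N(1,\epsilon)$. The inconsistent noisy nodes model of [1] is also a fallible source, with different error rates on ML and CL edges.

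Let $\operatorname{acc}(G,W)$ be the largest expected fraction of nodes that an algorithm can label correctly, up to renaming the classes. The algorithm knows $G$, $k$ and $W$, and its running time is unrestricted. Accuracy $1/k$ is trivial. Constants in $O(\cdot)$ depend only on $k$ unless stated otherwise.

### 2.1 A word on less noisy channels

For $0<q<1$ define the Fisher information
$$J_W(q)=\sum_y\frac{(W_1(y)-W_0(y))^2}{qW_1(y)+(1-q)W_0(y)} .$$
This function is continuous, and it is bounded if $W$ is fallible. A source $A$ is *less noisy* than $B$ if $J_A\ge J_B$ on $(0,1)$. This is an equivalent form [13, 14] of the definition in [12]. The next two lemmas are standard (compare [7, 14]), and we include their short proofs.

**Lemma 2.1.** *Let the labels have any distribution, let $f$ be a real function of them, and let $\omega$ be the data observed so far. Let $x$ be the status of a pair and $q=\Pr(x=1\mid\omega)$. A fresh report on $x$ from $W$ lowers the minimum mean squared error of $f$ by*
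$$\mathbb E\big[\operatorname{Cov}(f,x\mid\omega)^2J_W(q)\big],$$
*where outcomes with $q\in\{0,1\}$ contribute zero.*

*Proof.* Given $\omega$, the report $y$ has probability $P(y)=qW_1(y)+(1-q)W_0(y)$. By Bayes' rule it moves the conditional mean of $f$ by $\operatorname{Cov}(f,x\mid\omega)(W_1(y)-W_0(y))/P(y)$. The error drops by the mean square of this move. ∎

**Lemma 2.2.** *Suppose $J_A\ge J_B$. On every graph or multigraph, and for every distribution of labels, the minimum mean squared error of every $f$ is no larger under $A$ than under $B$.*

*Proof.* Switch the edges from $B$ to $A$ one at a time, and apply Lemma 2.1 with $\omega$ the reports on all other edges. ∎

### 2.2 Links

A *link* is a graph $H$ with two distinguished nodes, its *terminals*. We write $|H|$ for its number of nodes. By symmetry, the joint law of its reports depends on the labels of the terminals only through their status. Hence $H$ turns a source $W$ into a new source $H[W]$, and links can be substituted for edges.

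Apply Lemma 2.2 with $f$ the terminal status, giving that status prior probability $q$. The reports lower its error by $q^2(1-q)^2J_{H[W]}(q)$. Therefore
$$J_A\ge J_B\quad\Longrightarrow\quad J_{H[A]}\ge J_{H[B]}.\tag{1}$$

We use three constructions.

*Series.* Let $\overline W=\frac1kW_1+\frac{k-1}kW_0$. Define the *signal* of a report by $\mu=(W_1-W_0)/(k\overline W)$, regarded as a random variable under $\overline W$. Then
$$W_1=\overline W\,(1+(k-1)\mu),\qquad W_0=\overline W\,(1-\mu),\qquad \mathbb E\mu=0,\qquad|\mu|\le1,$$
and
$$J_W(q)=\mathbb E\,\frac{k^2\mu^2}{1+(kq-1)\mu}.\tag{2}$$
The *strength* of $W$ is $F(W)=\mathbb E\mu^2=J_W(1/k)/k^2$.

The likelihood of a report on an edge of status $x$ is $\overline W(1+\mu(kx-1))$. Averaging over the inner labels of a path shows that the reports on the path are independent, and that the signal of the path is the product of their signals. In particular, strengths multiply in series.

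*Parallel.* Let $h(W)=1-\sum_y\sqrt{W_0(y)W_1(y)}$. The quantity $1-h$ multiplies when links are placed in parallel. Since $\overline W\le(\sqrt{W_0}+\sqrt{W_1})^2\le2k\overline W$, we have
$$kF/4\le h\le k^2F/2.\tag{3}$$
The total variation distance between $W_0$ and $W_1$ is at most $\sqrt{2h}$. The maximum likelihood guess of the status errs with probability at most $1-h$ under either status. We place in parallel only links with nonadjacent terminals, so all our graphs are simple.

*Witnesses.* A *witness* for a pair is a new node adjacent to both its members and to nothing else. Choose a report $y$ attaining $\Delta_W=\max_y|W_1(y)-W_0(y)|$. Each edge of a witness is ML with probability $1/k$. Both are ML with probability $1/k$ if the pair is ML, and with probability $0$ otherwise. So the probability that both report $y$ differs by $\Delta_W^2/k$ between the two statuses. By Hoeffding's inequality, $M$ witnesses determine the status with error probability at most
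$$\operatorname{err}_W(M)=\exp\big(-M\Delta_W^4/(2k^2)\big).$$

We say that a link $H$ *$\delta$-separates $B$ from $A$* if the following two conditions hold.

1. The two distributions of $H[A]$ are within total variation distance $\delta$.
2. The status can be guessed from $H[B]$ with error probability at most $\delta$ under either status.

**Lemma 2.3.** *Suppose $F(B)\ge f_0>0$ and $F(A)\le\kappa F(B)$, where $\kappa<1$. For every $\delta\le1/2$, some link with $\delta^{-O(1)}$ edges $\delta$-separates $B$ from $A$. The exponent depends only on $k$, $\kappa$ and $f_0$.*

*Proof.* Place $\lceil4\ln(1/\delta)/(kF(B)^t)\rceil$ paths of length $t\ge2$ in parallel. By (3), under $B$ the link has $1-h\le\delta$, and under $A$ it has $h=O(\kappa^t\ln(1/\delta))$. The latter is at most $\delta^2/2$ for some $t=O(\ln(1/\delta))$. ∎

### 2.3 From links to partitions

A separating link distinguishes two sources on one pair of nodes. We now spread the effect over a whole partition.

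**Lemma 2.4.** *Let $\eta>0$ be sufficiently small in terms of $k$, and let $H$ be a link that $\eta^2$-separates $B$ from $A$. Let $s\ge|H|/\eta^2$ satisfy $\operatorname{err}_B(s-2)\le\eta^2/s^2$. For every sufficiently large even $r$ there is a graph $G$, with between $rs$ and $2rs$ nodes and maximum degree at most $2s$, such that*
$$\operatorname{acc}(G,B)\ge1-\eta,\qquad\operatorname{acc}(G,A)\le1/k+O(r^{-1/2}).$$

*Proof.* There is an absolute constant $c_0>0$ such that, for all large even $r$, some cubic graph $R$ on $r$ vertices has at least $c_0|X|$ edges leaving every set $X$ of at most $r/2$ vertices [15]. Replace each vertex of $R$ by a *block*, a clique on $s$ nodes. Call $j=\lceil2k\ln(1/\eta)\rceil$ nodes of each block its *ports*. For each edge of $R$, join every port of one block to every port of the other by a copy of $H$.

The copies meeting a block contain at most $3j^2\eta^2s\le\eta s/2$ inner nodes. This gives the bounds on size and degree.

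*Source $B$.* Decode the status of each pair in a block, using the other $s-2$ nodes as witnesses, and decode each copy of $H$. Call an edge of $R$ *good* if both its blocks and all its links are decoded correctly, and both sets of ports contain all $k$ classes. The number $Z$ of bad edges has mean $O(j^2\eta^2r)$.

Name the decoded classes of each block arbitrarily. Each edge of $R$ then proposes a matching between the names at its ends. Make arbitrary choices wherever the decoded data do not determine these objects. Now choose a permutation $\pi_b$ of the names in each block $b$ so as to violate the fewest proposals.

The correct permutations $\pi_b^*$, taken arbitrarily on incorrectly decoded blocks, violate at most $Z$ proposals. Hence $\pi_b(\pi_b^*)^{-1}$ takes the same value at both ends of all but $2Z$ edges. Apply expansion to each of its level sets other than the largest. This shows that it is constant outside a set of at most $4Z/c_0$ blocks. At most $Z$ blocks are decoded incorrectly. So the expected fraction of mislabeled nodes is at most $\eta/2+O(j^2\eta^2)\le\eta$.

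*Source $A$.* We can write $H[A]_x=(1-\eta^2)\nu+\eta^2\nu_x$, where $\nu$ does not depend on $x$. Generate the labels of the blocks first. Then *mark* each copy of $H$ independently with probability $\eta^2$. Draw its reports from $\nu_x$ if it is marked and from $\nu$ otherwise. Finally, draw its inner labels from their conditional law given its reports and terminal labels.

Keep an edge of $R$ if it carries a marked copy. This has probability at most $j^2\eta^2\le1/4$, so the component of a given block has expected size at most $3$. Reveal to the algorithm the marks, and also the block labels in each component up to a permutation of the classes.

Permuting the block labels within one component does not change the likelihood of the reports. So, given everything revealed, the components carry independent uniform permutations. Say that a block node is *attached* to its component, and that an inner node is attached to the components of its two terminals. Every label is conditionally uniform, and two labels are conditionally independent unless their nodes are attached to a common component. The expected fraction of such pairs is $O(1/r)$.

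For any algorithm and any fixed renaming, the fraction of correct labels therefore has mean $1/k$ and variance $O(1/r)$. There are only $k!$ renamings. ∎

## 3 Comparing two sources

Say that $A$ *dominates* $B$ if, on every graph with uniform labels, every function of the labels has minimum mean squared error no larger under $A$ than under $B$.

**Theorem 3.1.** *Let $k\ge3$, let $A$ be a fallible source, and let $B$ be any source. Then $A$ dominates $B$ if and only if $A$ is less noisy than $B$. If it is not, then for every $\eta>0$ there is a sequence of graphs $G_i$ of bounded degree with*
$$\operatorname{acc}(G_i,B)\ge1-\eta\qquad\text{and}\qquad\operatorname{acc}(G_i,A)\to1/k .$$

By Lemma 2.1, the source $B$ has the advantage on an edge whose probability of being ML, given the other data, is a value $q$ with $J_B(q)>J_A(q)$. We therefore want a graph that produces this value of $q$.

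The difficulty is that the labels are random, so we cannot choose which edges are ML. A graph has many possible patterns of statuses, each with its own $q$, and the pattern we want may be exponentially rare. The next lemma builds a graph in which one pattern nevertheless outweighs all the others.

Set
$$\alpha=\frac{k-1}k,\qquad\beta=\frac{k-2}k,\qquad\rho=\frac\alpha\beta .$$
Call a witness *silent* if both its edges are CL. This has probability $\alpha$ if its pair is ML and $\beta$ if its pair is CL. The statuses of any other witness determine the status of its pair. We shall use the inequality
$$\alpha\rho=\frac{(k-1)^2}{k(k-2)}>1.\tag{4}$$

For a link $\Gamma$, let $q_\Gamma$ be the conditional probability that its terminals are ML, given the exact statuses of all its edges.

**Lemma 3.1.** *Let $z\ge1$ and $l\ge0$ be integers, and define $q_*$ by $q_*/(1-q_*)=z\rho^{-l}$. There are links $\Gamma_m$ with nonadjacent terminals such that $q=q_{\Gamma_m}$ equals $q_*$ with positive probability, and*
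$$\frac{\mathbb E[q^2(1-q)^2;\ q\ne q_*]}{\mathbb E[q^2(1-q)^2;\ q=q_*]}\to0\qquad\text{as }m\to\infty .$$

*Proof.* We describe the link, find the patterns that carry the most weight, and show that there is only one.

*The link.* The *core* has nodes $u_i,v_i$ for $i\in\mathbb Z_k$, and nodes $w_1,\dots,w_{z-1}$. The terminals are $u_0$ and $v_0$. Subscripts of $u$ and $v$ are read modulo $k$. The core has the following edges:

* a clique on the $u_i$ and a clique on the $v_i$;
* the edge $v_iu_j$ whenever $j\notin\{i,i+1\}$;
* the path $w_1w_2\cdots w_{z-1}$;
* the edges $w_tu_i$ and $w_tv_i$ whenever $i\notin\{t,t+1\}$.

Call the $k$ pairs $\{v_i,u_{i+1}\}$ the *rival pairs*. Attach $km$ witnesses to the terminal pair and $m$ witnesses to each rival pair. Attach $l$ further witnesses to $\{v_0,u_1\}$.

*The weights.* Let $\omega$ record the statuses of the core edges, which of the $k+1$ witnessed pairs have only silent witnesses, and the statuses of the other witnessed pairs. The remaining details of the witnesses say nothing more about the core labels, so $q$ is a function of $\omega$. The number of possible values of $\omega$ does not depend on $m$.

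Let $P_x$ be the probability that $\omega$ occurs and the terminal status is $x$. The contribution of $\omega$ to $\mathbb E[q^2(1-q)^2]$ is
$$\frac{P_0^2P_1^2}{(P_0+P_1)^3}.$$
It vanishes unless $P_0,P_1>0$, and then it is at most $P_0^2/P_1$. In that case all witnesses of the terminal pair are silent.

Let $d$ be the number of rival pairs with only silent witnesses. Among core labelings consistent with $\omega$ and having terminal status $x$, let $d_x$ be the least number of these $d$ pairs that are CL. Up to factors bounded above and below independently of $m$,
$$P_1\asymp\big(\alpha^{k+d}\rho^{-d_1}\big)^m,\qquad P_0\asymp\big(\beta^k\alpha^d\rho^{-d_0}\big)^m .$$
Hence
$$P_0^2/P_1\asymp\big(\beta^{2k}\alpha^{-k}\cdot\alpha^d\rho^{\,d_1-2d_0}\big)^m .$$
Since $d_1\le d\le k$, inequality (4) gives $\alpha^d\rho^{d_1-2d_0}\le(\alpha\rho)^k$, with equality only if
$$d=d_1=k,\qquad d_0=0.\tag{5}$$
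Now $\beta^{2k}\alpha^{-k}(\alpha\rho)^k=(\alpha\beta)^k$. So the patterns violating (5) contribute $o((\alpha\beta)^{km})$ in total.

*The remaining pattern.* Suppose (5) holds. Then all witnesses are silent, and two core labelings $\sigma,\tau$ give the same status to every core edge, where
$$\sigma(v_0)=\sigma(u_0),\qquad\sigma(v_i)\ne\sigma(u_{i+1}),\qquad\tau(v_i)=\tau(u_{i+1})\quad\text{for all }i .$$
We claim that every core edge is CL.

Suppose two of the $u$'s are ML. As $k\ge3$, we can write them as $u_{i+1}$ and $u_j$ with $j\notin\{i,i+1\}$. The edge $v_iu_j$ is then ML under $\tau$, and hence under $\sigma$. This gives $\sigma(v_i)=\sigma(u_j)=\sigma(u_{i+1})$, a contradiction.

So the $u_i$ have distinct labels, and in each labeling we may name the class of $u_i$ by $i$. Looking at $\tau$, we see that all edges among the $u$'s and $v$'s are CL. Thus in any consistent labeling $v_i$ lies in class $i$ or $i+1$, and the $v_i$ lie in distinct classes. If $v_i$ is in class $i+1$, then $v_{i+1}$ must be in class $i+2$. Only two arrangements remain. In the *straight* one every $v_i$ is in class $i$, and in the *shifted* one every $v_i$ is in class $i+1$. The labeling $\sigma$ is straight and $\tau$ is shifted.

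The edges $w_tu_i$ and $w_tv_i$ have equal statuses under $\sigma$, and cannot both be ML under $\tau$. So both are CL. Under $\tau$, the node $w_t$ avoids every class other than $t$ and $t+1$. It also avoids the class of $v_{t-1}$, which is $t$. Hence $\tau(w_t)=t+1$, and the path edges are CL too. This proves the claim.

It remains to compute $q$ when all edges are CL. The shifted arrangement extends to the path in one way. In the straight arrangement $w_t$ lies in class $t$ or $t+1$. The only further condition is that if $w_t$ takes its second option, so does $w_{t+1}$. This allows $z$ extensions. The odds that the terminals are ML are therefore
$$z\cdot\rho^{km}\cdot\rho^{-(km+l)}=z\rho^{-l},$$
so $q=q_*$. For this pattern $P_0\asymp P_1\asymp(\alpha\beta)^{km}$, and its contribution has the same order. ∎

Lemma 3.1 concerns exact statuses. To use it with arbitrary sources, let $\Gamma^{(M)}$ be obtained from $\Gamma$ by replacing every edge with $M$ witnesses, and then adding one ordinary edge between the terminals.

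**Lemma 3.2.** *Let $\Gamma$ be a link with $e$ edges, and let $q=q_\Gamma$. Then*
$$\alpha^2\Big(F(\Gamma^{(M)}[B])-F(\Gamma^{(M)}[A])\Big)\ge\mathbb E\big[q^2(1-q)^2(J_B(q)-J_A(q))\big]-e\cdot\operatorname{err}_B(M).$$

*Proof.* Given a signal $\mu$, the terminals are ML with probability $1/k+\alpha\mu$. So the left side is the minimum mean squared error of the terminal status under $A$, minus that under $B$.

Suppose we were given the exact statuses of the edges of $\Gamma$, and a report from $W$ on the added edge. By Lemma 2.1 the error would be
$$\mathbb E[q(1-q)]-\mathbb E[q^2(1-q)^2J_W(q)].$$
Under $A$ the true error is at least this, because the reports of the new witnesses can be simulated from those statuses. Under $B$ we can decode the statuses and use the decoded values. This increases the error by at most $e\cdot\operatorname{err}_B(M)$. ∎

*Proof of Theorem 3.1.* If $A$ is less noisy than $B$, apply Lemma 2.2.

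Otherwise $J_B>J_A$ on an open interval, and in particular $\Delta_B>0$. The numbers $z\rho^{-l}$ are dense in $(0,\infty)$, so we can choose $q_*$ in this interval. Since $J_A$ is bounded and $J_B\ge0$, Lemma 3.1 makes the expectation in Lemma 3.2 positive for $\Gamma=\Gamma_m$ with $m$ large. For large $M$ we obtain
$$F(\Gamma^{(M)}[B])>F(\Gamma^{(M)}[A]).$$
Thus $A$ does not dominate $B$.

We may assume that $\eta$ is small. Apply Lemma 2.3 to these two sources, and substitute $\Gamma^{(M)}$ for every edge of the resulting link. This gives a link that $\eta^2$-separates $B$ from $A$. Finally apply Lemma 2.4 with a fixed large $s$, and let $r\to\infty$. ∎

### 3.1 Accuracy against quantity

For the noisy edges model the criterion can be written out.

**Corollary 3.1.** *Let $k\ge3$ and $\epsilon>0$. Then $N(p,\epsilon)$ dominates $N(p',\epsilon')$ if and only if*
$$p(1-2\epsilon)^2\ge p'(1-2\epsilon')^2\qquad\text{and}\qquad\frac{p(1-2\epsilon)^2}{\epsilon(1-\epsilon)}\ge\frac{p'(1-2\epsilon')^2}{\epsilon'(1-\epsilon')},$$
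*where the last fraction is infinite if $\epsilon'=0$.*

*Proof.* Direct calculation gives
$$\frac1{J_{N(p,\epsilon)}(q)}=\frac1p\left(\frac{\epsilon(1-\epsilon)}{(1-2\epsilon)^2}+q(1-q)\right).\tag{6}$$
This is affine in $q(1-q)\in(0,1/4]$, so it suffices to compare the two ends of that range. ∎

For small error rates, the second condition says that a constraint can be worth as much as the inverse of its error rate. For example, the fraction is about $97.0$ for $N(1,0.01)$ and about $99.7$ for $N(0.1,0.001)$. So on some graphs a tenth of the constraints at error rate $0.1\%$ recovers almost everything, while all of them at error rate $1\%$ do no better than guessing.

## 4 The effect of polynomially small noise

Lemma 2.3 is exponentially expensive when the two strengths are close. Used directly, it would give examples only for noise that is at least inverse polylogarithmic in $n$. This section removes that restriction.

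**Theorem 4.1.** *For every $k\ge3$ there is a constant $C$ such that, for all sufficiently small $\epsilon>0$, some graph $G$ with at most $\epsilon^{-C}$ nodes satisfies*
$$\operatorname{acc}(G,N(\epsilon,0))\ge1-\epsilon\qquad\text{and}\qquad\operatorname{acc}(G,N(1,\epsilon))\le1/k+\epsilon .$$

We amplify a small gap by alternating series and parallel steps, an idea due to Moore and Shannon [16] and Valiant [17]. Strength alone does not determine the outcome of a parallel step, so we track the whole function $J$.

Write $V\prec_gV'$ if $J_V\le e^{-g}J_{V'}$ on $(0,1)$. Observe that $e^{-g}J_{V'}$ is the Fisher information of $V'$ *thinned*, that is, left blank with probability $1-e^{-g}$. A path of two thinned edges is useless unless both survive. By (1), two copies in series therefore turn $\prec_g$ into $\prec_{2g}$. The next lemma shows that a parallel step loses little of this gain. Write $V^N$ for $N$ copies of $V$ in parallel.

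**Lemma 4.1.** *There is an absolute constant $\theta\in(0,1/8]$ with the following property. If $V\prec_gV'$ and $Nh(V')\le\theta$, then $V^N\prec_{g'}(V')^N$, where $g'=\frac34(1-e^{-g})$.*

*Proof.* Fix a prior $q$. Let $I_i=J_{(V')^i}(q)$, and let $q_i$ be the posterior after $i$ reports from $V'$. Put $\phi(t)=t^2(1-t)^2J_{V'}(t)$, with $\phi(0)=\phi(1)=0$. By Lemma 2.1,
$$q^2(1-q)^2I_i=\sum_{a<i}\mathbb E\,\phi(q_a).\tag{7}$$

Changing the log-odds of $t$ by $\xi$ changes each of $t$, $1-t$ and $J_{V'}(t)$ by a factor of at most $e^{|\xi|}$. So it changes $\phi$ by a factor of at most $e^{5|\xi|}$.

Any batch of at most $N$ reports has $h\le\theta$. Recall that $2h=\sum_y(\sqrt{W_1(y)}-\sqrt{W_0(y)})^2$. Under either status, the log-likelihood ratio of the batch therefore exceeds $0.01$ in absolute value with probability at most $2\theta/(1-e^{-0.005})^2$. Choose $\theta$ to make this at most $0.1$. Then for $a\le b\le N$,
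$$\mathbb E\,\phi(q_b)\ge0.9\,e^{-0.05}\,\mathbb E\,\phi(q_a)\ge\tfrac34\,\mathbb E\,\phi(q_a).$$
The last term in (7) is thus at least $3/4$ of the average term. It follows that $I_{i-1}\le(1-\frac3{4N})I_i$ for $1\le i\le N$.

Let $L$ be the number of blanks among $N$ thinned copies of $V'$. By (1),
$$J_{V^N}(q)\le\mathbb E\,I_{N-L}\le I_N\,\mathbb E\Big(1-\frac3{4N}\Big)^L\le I_N\,e^{-\frac34(1-e^{-g})}.\qquad∎$$

**Lemma 4.2.** *Suppose $V\prec_gV'$, where $0<g\le1/5$ and $0<h(V')\le\theta$. For every $\delta\le1/2$, some series-parallel network with at most $(g\delta)^{-O(1)}/F(V')$ edges $\delta$-separates $V'$ from $V$.*

Here the network may have parallel edges. They will be replaced by links with nonadjacent terminals.

*Proof.* Take $\lfloor\theta/h(V')\rfloor=O(1/F(V'))$ copies in parallel. The stronger source now has $h\in[\theta/4,\theta]$, and by Lemma 4.1 the gap is at least $g/2$.

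Repeat the following round. Put two copies in series. By (3), the stronger source then has $h$ between $\theta^2/(16k^3)$ and $8\theta^2\le\theta$. Put $\lfloor\theta/h\rfloor$ copies of the result in parallel, which restores $h\in[\theta/4,\theta]$.

A round multiplies the number of edges by $O(1)$. It turns a gap $\gamma\le1/5$ into $\frac34(1-e^{-2\gamma})\ge1.2\gamma$. After $O(\ln(1/g))$ rounds the gap is at least $1/5$. The two strengths then have ratio at most $e^{-1/5}$, and the larger is at least $\theta/(2k^2)$. Finish with Lemma 2.3. ∎

*Proof of Theorem 4.1.* Let $A=N(1,\epsilon)$ and $B=N(\epsilon,0)$. We proceed in three steps.

*Step 1: a gap in strength.* Let $\Gamma$ consist of two terminals and $m$ witnesses. Then $q_\Gamma\in\{0,1\}$ unless all witnesses are silent. That event has probability at least $\beta^m$, and on it $q=q_\Gamma$ has odds $\rho^m/(k-1)$.

Take the least $m$ for which $1-q\le\epsilon^2/2$. Then $m=O(\ln(1/\epsilon))$ and $1-q=\Theta(\epsilon^2)$. By (6), $J_B(q)\ge2/\epsilon$ and $J_A(q)\le1/\epsilon$. The expectation in Lemma 3.2 is therefore at least $\epsilon^{O(1)}$. With $M=\lceil\epsilon^{-5}\rceil$, the error term there is exponentially small in $1/\epsilon$.

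Hence the link $H_0=\Gamma^{(M)}$ has $\epsilon^{-O(1)}$ nodes, and its strengths $F_A,F_B$ under the two sources satisfy
$$F_A\le(1-g)F_B,\qquad g=\epsilon^{C_1},$$
for a constant $C_1\ge1$.

Under either source, the terminal status of $H_0$ can be guessed with error probability tending to $0$ with $\epsilon$. So its signal converges in law to the signal of an exact report, which is $1$ with probability $1/k$ and $-1/(k-1)$ otherwise. As $k\ge3$, the fourth moment of this limit is strictly smaller than its second moment $1/(k-1)$. Thus for small $\epsilon$ we have $F_B\ge1/k$, and there is $\lambda=\lambda(k)<1$ such that $\mathbb E\mu^4\le\lambda F_B$ under both sources.

*Step 2: a gap for every prior.* Let a *chain* be $t\ge2$ copies of $H_0$ in series, and let $S_A,S_B$ be the resulting sources. Their strengths are $F_A^t$ and $F_B^t$, and both signals have fourth moment at most $\lambda^tF_B^t$. Put $\zeta=g/(20k)$, and assume that $\lambda^t\le\zeta^3$. Keeping only the reports with $|\mu|\le\zeta$ in (2) gives
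$$J_{S_B}(q)\ge\frac{k^2F_B^t(1-\zeta)}{1+k\zeta}\qquad\text{for all }q .$$

For $S_A$ we remove the large signals. Let $S$ be the source with the same average law $\overline{S_A}$ and with signal
$$\mu'=\mu\mathbf 1_{|\mu|\le\zeta}-\mathbb E\big[\mu\mathbf 1_{|\mu|\le\zeta}\big].$$
This defines a source because $\mathbb E\mu'=0$ and $|\mu'|\le2\zeta$. Also $\mathbb E\mu'^2\le F_A^t$, so (2) gives $J_S(q)\le k^2F_A^t/(1-2k\zeta)$. Comparing the two bounds, we get
$$S\prec_{g/2}S_B .$$
Under either status, the total variation distance between $S$ and $S_A$ is at most
$$\tfrac k2\,\mathbb E|\mu-\mu'|\le k\Pr(|\mu|>\zeta)\le k\lambda^tF_B^t/\zeta^4.\tag{8}$$

*Step 3: amplification.* For small $\epsilon$ we have $h(S_B)\le\theta$. Apply Lemma 4.2 to $S$ and $S_B$ with $\delta=\epsilon^2/2$. The network has at most $\epsilon^{-C_2}F_B^{-t}$ edges, where $C_2$ does not depend on $t$. Substitute a chain for each edge, and call the resulting link $H$.

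By (8), replacing $S$ by $S_A$ on all the chains changes the law of the reports by at most $k\epsilon^{-C_2}\lambda^t/\zeta^4$ in total variation. Some $t=O(\ln(1/\epsilon))$ makes this at most $\epsilon^2/2$ and also gives $\lambda^t\le\zeta^3$. Then $H$ is a link that $\epsilon^2$-separates $B$ from $A$. Since $F_B\ge1/k$, it has $\epsilon^{-O(1)}$ nodes.

Apply Lemma 2.4 with $\eta=\epsilon$, with $s=\lceil|H|\epsilon^{-5}\rceil$, and with $r$ a large multiple of $\epsilon^{-2}$. ∎

### 4.1 Repeating the constraints

A common remedy for noise is to ask each question several times. Fix an error rate $\epsilon_0\in(0,1/2)$. With $O(\ln n)$ independent answers per edge, majority vote removes all errors with high probability. One might hope that far fewer answers suffice on graphs that tolerate the deletion of most of their edges. This is not so.

**Corollary 4.1.** *For $k\ge3$ and $\epsilon_0\in(0,1/2)$ there are a constant $c>0$ and graphs with $n\to\infty$ nodes that have the following two properties. A random $n^{-c}$ fraction of the exact constraints gives accuracy $1-o(1)$. Asking every constraint $\lfloor c\ln n\rfloor$ times with error rate $\epsilon_0$ gives accuracy $1/k+o(1)$.*

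*Proof.* A source whose likelihood ratios lie between $\epsilon/(1-\epsilon)$ and $(1-\epsilon)/\epsilon$ can be simulated from $N(1,\epsilon)$. Indeed, on reading $x$, draw from $((1-\epsilon)W_x-\epsilon W_{1-x})/(1-2\epsilon)$.

Take the graphs of Theorem 4.1, for which $\ln(1/\epsilon)\ge(\ln n)/C$. For small $c$ the repeated source satisfies this bound on likelihood ratios, and $n^{-c}\ge\epsilon$. ∎

## 5 Conclusion

With three or more classes, a fallible source of constraints is a safe replacement for another source exactly when it is less noisy. Any violation of this condition, however slight, can be amplified by a graph of bounded degree into the difference between nearly full recovery and guessing. In particular, tolerance of missing constraints implies no tolerance of wrong ones, even at polynomially small error rates.

Our graphs are built for the purpose. They show what can be guaranteed without knowledge of the graph, and they do not describe randomly sampled constraints.

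Several questions remain. We have not optimized the exponent in Theorem 4.1. We do not know whether Theorem 3.1 holds when $A$ has conclusive reports. The construction needs a third class, and we make no claim for $k=2$. Finally, the clean constraints in our examples are decoded by statistical inference, which extracts more from them than the transitive closure does. We leave open whether, for $k\ge3$ and uniform labels, a small constant error rate always allows an algorithm to match what the closure alone achieves from half of the exact constraints.
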